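\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}

\title{Regret Analysis of the Bayes-Optimal Strategy\\ for Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I bound the frequentist regret of the exact Bayes-optimal strategy in a finite Markov decision process (MDP) that is never reset. With the uniform prior the regret is $\tilde O(\sqrt n)$ in every communicating MDP, and polylogarithmic in almost every one. With any Dirichlet prior it is sublinear, which extends Hutter's self-optimising theorem from countable classes to the class of all ergodic MDPs. Dirichlet parameters $\alpha<1$ add a term of order $n^{1-\alpha}$, and this exponent is sharp. For a uniform prior on a convex class of dimension $d\ge2$ the worst-case regret is $\tilde O(n^{d/(d+1)})$, which is also sharp. On a smooth class that is not convex, a uniform prior can lead to linear regret.
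\end{abstract}

\section{Introduction}

An agent in an unknown MDP must learn the dynamics from the same trajectory on which it is scored. The classical prescription is to place a Dirichlet prior on the transition probabilities and maximise the expected return by dynamic programming over the posterior \citep{Mar67,Duf02}. Much of Bayesian reinforcement learning consists of attempts to approximate this strategy \citep{GMPT15}. A separate literature designs algorithms with small regret in each fixed MDP \citep{JOA10}. This article asks how the Bayes-optimal strategy itself fares by the second standard.

There are $S$ states and a finite set $X$ of state-action pairs, with $s(x)$ the state of pair $x$. Each pair has a finite set $Y_x$ of outcomes, and each outcome has a known reward $r(x,y)\in[0,1]$ and a known successor state $s(x,y)$. What is unknown is $\theta=(\theta_x)_{x\in X}$, where $\theta_x$ is a distribution on $Y_x$. The set of all such parameters is $\cP$. In round $t$ the learner chooses a pair $x_t$ at the current state $s_t$, observes $y_t\sim\theta_{x_t}$, receives $r_t=r(x_t,y_t)$ and moves to $s(x_t,y_t)$. The usual tabular model is the case where the outcome is the next state.

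The number of rounds $N$ is either equal to $n$, or is an independent geometric random variable with mean $n$. The latter is the same as discounting by $1-1/n$, and all results below hold in both cases. Call $\theta$ \emph{communicating} if every state can be reached from every other. The optimal average reward $g(\theta)$ then does not depend on the initial state, and the regret of strategy $\pi$ is
\[
R^\pi_\theta(n)=n\,g(\theta)-\E_\theta\sum_{t=1}^N r_t\,.
\]
A strategy is \emph{Bayes-optimal} for the prior $Q$ if it maximises $\int\E_\lambda[\sum_{t\le N}r_t]\,dQ(\lambda)$. I say that $Q$ is a \emph{Dirichlet prior of order $\alpha>0$} if its density with respect to $D=\bigotimes_xD_x$ is bounded above and away from zero, where each $D_x$ is a Dirichlet distribution whose parameters are all at least $\alpha$. The uniform prior has order $1$.

\citet{Hut02} proved that on a countable class the Bayes-optimal strategy is \emph{self-optimising}, meaning that its regret is $o(n)$ in every member, provided that some strategy is. His main application is to countable classes of communicating MDPs, which he calls ergodic. In his conclusion he suggests, without proof, that the theorem carries over to smoothly parameterised families, and in particular to all ergodic MDPs. His argument divides the Bayesian regret by the prior weight of the true environment, and for a continuous prior that weight is zero.

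I know of two results that get past this obstacle. \citet{Lat16} bounds the regret of the Bayes-optimal strategy for two Gaussian arms. \citet{FH26} consider a discounted learner who faces the same finite decision problem afresh in every period. For the priors defined above they show that the regret per period vanishes uniformly over the parameter, but their theorem gives no rate. In neither setting can an action have lasting consequences. Here it can, because a Dirichlet prior gives weight to MDPs containing states that take arbitrarily long to leave. This is a known difficulty even for posterior sampling \citep[Appendix B]{FPL18}.

The method comes from \citet{Lat16}, who lower bounds a Gittins index by integrating the cost of a sequential test against the posterior. He then compares the Bayes-optimal strategy with a competitor that samples up to a stopping time and afterwards replays the Bayes-optimal strategy. I combine these two devices to obtain the following results.

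\paragraph{Contribution 1 {\normalfont(Section \ref{sec:local})}}
A bound on the part of the posterior expected regret that comes from a neighbourhood of a given MDP. The bound is essentially the cost of testing for that neighbourhood, however hard the rest of the class is to learn.

\paragraph{Contribution 2 {\normalfont(Section \ref{sec:regret})}}
For every Dirichlet prior, every Bayes-optimal strategy is self-optimising in every communicating MDP. Zero transition probabilities and ties between optimal policies are permitted. For the uniform prior,
\[
R^\pi_\theta(n)=O\big(\sqrt n\log^{3/2}n\big)\ \text{ for all communicating }\theta,\qquad
R^\pi_\theta(n)=O\big(\log^{S+1}n\big)\ \text{ for almost all }\theta.
\]
The second bound improves to $O(\log^2n)$ when $\alpha>1$.

\paragraph{Contribution 3 {\normalfont(Section \ref{sec:regret})}}
Two worst-case bounds. If $\alpha\ge1/2$, then the regret is $\tilde O(\sqrt n)$ uniformly over MDPs with probabilities bounded away from zero. For a uniform prior on a compact convex class of communicating MDPs of dimension $d\ge2$, it is $\tilde O(n^{d/(d+1)})$ uniformly over the whole class.

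\paragraph{Contribution 4 {\normalfont(Section \ref{sec:lower})}}
Examples showing that the threshold $1/2$ and the exponent $d/(d+1)$ cannot be improved. A third example is a polynomial family on which the uniform prior leads to linear regret at an interior point. So Hutter's theorem does extend to all ergodic MDPs and to convex families, but smoothness alone is not enough.

\section{Bounds on the Posterior Regret}\label{sec:local}

From now on $\pi$ is any Bayes-optimal strategy. The support of $Q$ is $\Theta$, the true parameter is $\theta\in\Theta$, and
\[
\|\lambda-\theta\|=\max_x\|\lambda_x-\theta_x\|_1,\qquad B_\eps=\{\lambda\in\Theta:\|\lambda-\theta\|\le\eps\}.
\]
Let $\F_t$ contain the observations of the first $t\wedge N$ rounds and the events $\{N=u\}$ for $u\le t$. The posterior given $\F_t$ is $Q_t$. On histories that are possible under $\theta$ we have $dQ_t\propto\ell_t\,dQ$, where
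\[
\ell_t(\lambda)=\prod_{u\le t\wedge N}\frac{\lambda_{x_u}(y_u)}{\theta_{x_u}(y_u)}\,.
\]

Some standard facts about communicating MDPs are needed \citep[Chapters 8 and 9]{Put94}. Write $\lambda_xr=\sum_y\lambda_x(y)r(x,y)$, and $\lambda_xh=\sum_y\lambda_x(y)h(s(x,y))$ for a function $h$ on states. The gain $g(\lambda)$ is the least $g$ for which some $h$ satisfies
\begin{equation}\label{eq:lp}
g+h(s(x))-\lambda_xr-\lambda_xh\ge0\qquad\text{for all }x.
\end{equation}
A solution $h$ with $g=g(\lambda)$ and $\min h=0$ is called a \emph{potential}, and the left-hand sides are its \emph{gaps}. There is a potential $h_\lambda$ whose gaps $\Delta_\lambda(x)$ vanish for at least one pair at each state.

Let $T(\lambda)$ be one plus the largest expected time to travel between two states by choosing actions uniformly at random. By \eqref{eq:lp} the process $h(s_t)-t$ is a supermartingale, so every potential takes values in $[0,T(\lambda)]$. Under $\PP_\lambda$,
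\begin{equation}\label{eq:decomp}
g(\lambda)-r_t=\Delta_\lambda(x_t)+h_\lambda(s_{t+1})-h_\lambda(s_t)+\xi_t\,,
\end{equation}
where the $\xi_t$ are martingale differences with $|\xi_t|\le1+T(\lambda)$.

Let $R_t(\lambda)=\E_\lambda[\sum_{u=t+1}^N(g(\lambda)-r_u)\mid\F_t]$ be the regret that the continuation of $\pi$ would suffer in $\lambda$. Summing \eqref{eq:decomp} gives
\begin{equation}\label{eq:gaps}
0\le\E_\lambda\Big[\sum_{u=t+1}^N\Delta_\lambda(x_u)\,\Big|\,\F_t\Big]\le R_t(\lambda)+T(\lambda)\,.
\end{equation}

\begin{theorem}\label{thm:local}
Assume that $Q$-almost every $\lambda$ is communicating. Fix a history of length $t<N$ with positive probability under the prior, and let $\eps\in[1/n,1]$. Suppose that $T\le H$ on $B_{3\eps}$, and that some strategy has regret at most $M\ge1$ over the remaining rounds in every $\lambda\in B_{3\eps}$. Then
\[
\int_{B_\eps}(R_t+H)\,dQ_t\le2(M+H)\,Q_t(B_{3\eps})+c\int C\,dQ_t,
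\qquad
C(\lambda)=\min\Big\{n,\ \frac{T(\lambda)\log n}{\max\{\eps,\|\lambda-\theta\|\}^2}\Big\},
\]
where $c$ depends only on the sizes of $X$ and the $Y_x$.
\end{theorem}

\paragraph{A note on constants}
The letter $c$ stands for positive constants that may differ at each appearance. They never depend on $n$, on the history, or on which Bayes-optimal strategy is used. Since the regret is at most $n$, the upper bounds need only be proved for large $n$.

\medskip
Two values of $M$ will be used. With probability $1-\delta$, the regret of UCRL2 over $m>1$ rounds in an MDP with $A$ actions and diameter at most $H$ is at most $34HS\sqrt{Am\log(m/\delta)}$ \citep[Theorem 2]{JOA10}.\footnote{That proof controls the rewards and the transitions by separate concentration inequalities, so it does not matter that here they are functions of the same outcome.} Taking $\delta=1/n$ and averaging over the remaining horizon shows that $M=cH\sqrt{n\log n}$ is always allowed.

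Call $\theta$ \emph{regular} if a single strategy has bounded regret for all horizons, all initial states and all $\lambda$ in a neighbourhood of $\theta$ in $\Theta$. For small $\eps$ one may then take $M=c$. Almost every $\theta\in\cP$ is regular, and Appendix \ref{app:regular} also gives a criterion that applies on the boundary.

The proof of Theorem \ref{thm:local} uses a sequential test of whether $\lambda$ is close to $\theta$. Let $J$ be the least integer with $2^J\eps\ge1$, and for $0\le j\le J$ put
\[
\eps_j=2^{J-j}\eps,\qquad m_j=\lceil c\,\eps_j^{-2}\log n\rceil.
\]
Stage $j$ chooses actions uniformly at random until every pair has been played $m_j$ times and the process is back in the state where the test began. Let $\hat\lambda^j$ consist of the empirical distributions of the first $m_j$ outcomes of each pair in this stage. The test stops and \emph{rejects} if $\|\hat\lambda^j-\theta\|>2\eps_j$. It \emph{accepts} if no stage rejects. Its duration is $\tau$, and $N'=N-t$ is the number of rounds that remain. Note that $N'$ is independent of the test and has conditional mean at most $n$.

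\begin{lemma}\label{lem:test}
Let $\lambda$ be communicating and let $a(\lambda)$ be the probability of acceptance.
\begin{enumerate}
\item If $\|\lambda-\theta\|\le\eps$, then $a(\lambda)\ge1/2$.
\item If $\|\lambda-\theta\|>3\eps$, then $a(\lambda)\le1/n$.
\item $\E_\lambda\min\{\tau,N'\}\le c\,C(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Imagine that all stages are run. By Hoeffding's inequality and a union bound, the constant in $m_j$ can be chosen so that $\|\hat\lambda^j-\lambda\|\le\eps_j$ for all $j$ with probability at least $1-1/n$. This gives the first two parts.

On the same event, the test ends no later than the first stage $j$ for which $3\eps_j<\|\lambda-\theta\|$ or $j=J$. That stage has $\eps_j\ge\max\{\eps,\|\lambda-\theta\|\}/6$. One more play of a given pair takes at most $|X|T(\lambda)$ rounds in expectation. Hence stages $0,\dots,j$ have expected total length at most $cT(\lambda)\eps_j^{-2}\log n$. The failure event adds at most $1$, which is absorbed because $C\ge1/4$.
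\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $v(\lambda)$ be the expected reward of the continuation of $\pi$ over $N'$ rounds, and let $w(\lambda)$ be that of the strategy with regret $M$. Consider a competitor that first runs the test. If the test accepts, it follows the strategy with regret $M$. Otherwise it forgets the test data and follows the continuation of $\pi$ from its beginning. This is possible because the test ends in the state where it began.

If the second phase were given a full $N'$ rounds, it would earn $aw+(1-a)v$. Cutting it off at the horizon loses at most $\min\{\tau,N'\}$. The continuation of $\pi$ is optimal for $Q_t$, and therefore
\[
\int a\,(w-v)\,dQ_t\le\int\E_\lambda\min\{\tau,N'\}\,dQ_t(\lambda)\le c\int C\,dQ_t\,.
\]
Outside $B_{3\eps}$ we have $a(w-v)\ge-1\ge-4C$ by Lemma \ref{lem:test}. Inside $B_{3\eps}$ we have $w-v\ge(R_t+H)-(M+H)$, and $R_t+H\ge0$ by \eqref{eq:gaps}. The claim follows because $a\ge1/2$ on $B_\eps$.
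\end{proof}

\section{Regret Bounds for the Bayes-Optimal Strategy}\label{sec:regret}

I begin with a fixed MDP. Define
\[
\omega_n=\begin{cases}1&\text{if }\alpha>1,\\ n^{1-\alpha}\log^{S-1}n&\text{if }\alpha\le1.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $Q$ be a Dirichlet prior of order $\alpha>0$ and let $\theta$ be communicating. There is a constant $c$, depending on the model, $Q$ and $\theta$, such that for all $n\ge2$,
\[
R^\pi_\theta(n)\le c\big(\sqrt n\log^{3/2}n+\omega_n\log^2n\big).
\]
If $\theta$ is regular, then $R^\pi_\theta(n)\le c\,\omega_n\log^2n$.
\end{theorem}

Theorem \ref{thm:local} controls an average over a ball, and the task is to pass to its centre. The parameters that cannot be told apart from $\theta$ have prior mass $n^{-c}$, so a direct change of measure loses a polynomial factor. But Theorem \ref{thm:local} holds after \emph{every} history. This yields exponential tails, and then the polynomial factor costs only a logarithm. The restarting argument in the next lemma is that of \citet{Kha59}.

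\begin{lemma}\label{lem:transfer}
Let $W\subseteq\Theta$ and $\kappa\ge0$ be such that
\begin{equation}\label{eq:dom}
\int_W\ell_{n^2}\,dQ\ge n^{-\kappa}\qquad\PP_\theta\text{-almost surely},
\end{equation}
and let $\PP_W=\int\PP_\lambda\,Q(d\lambda\mid W)$. Let $(L_t)$ be adapted, with $L_0=0$, increments at most $1$, and no change after round $N$. Put
\[
\Gamma_t=1+\E_W\Big[\max_{t\le u\le n^2}(L_u-L_t)\,\Big|\,\F_t\Big]\in[1,n+1],\qquad\Gamma=\max_{t\le n^2}\Gamma_t\,.
\]
Then $\E_\theta L_{n^2}\le c(\kappa+1)\log(n)\,\E_\theta\Gamma$ for a universal constant $c$.
\end{lemma}

\begin{proof}
Fix $z\ge1$. Let $\sigma_0=0$, and let $\sigma_{i+1}$ be the first $t>\sigma_i$ with $L_t\ge L_{\sigma_i}+2z$. If $\sigma_i\le n^2$ and $\Gamma_{\sigma_i}\le z$, then Markov's inequality gives $\PP_W(\sigma_{i+1}\le n^2\mid\F_{\sigma_i})\le1/2$. Hence $\PP_W(\sigma_j\le n^2,\Gamma\le z)\le2^{-j}$.

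Each overshoot is at most $1$, so $L_{n^2}\ge3jz$ implies $\sigma_j\le n^2$. By \eqref{eq:dom} we have $\PP_\theta\le n^\kappa\PP_W$ on $\F_{n^2}$. With $j=\lceil(\kappa+4)\log_2n\rceil$ it follows that
\[
\PP_\theta(L_{n^2}\ge3jz,\ \Gamma\le z)\le n^{-4}.
\]
Take a union bound over the powers of two $z\le2(n+1)$. With probability at least $1-2n^{-3}$ we obtain $L_{n^2}\le6j\Gamma$, and in any case $L_{n^2}\le n^2$.
\end{proof}

The loss $L$ must be observable. For Theorem \ref{thm:main} it counts the plays of pairs that are bad for $\theta$. A nearby MDP may force such plays through transitions that are impossible under $\theta$, so the count is frozen once one of these occurs.

\begin{lemma}\label{lem:count}
Let $\theta$ be communicating. There are a set $X^*\subseteq X$ and constants $H,c$ such that the following holds for all sufficiently small $\eps$. Let $L_t$ be the number of rounds $u\le t\wedge N$ for which $x_u\notin X^*$ and $\theta_{x_i}(y_i)>0$ for all $i<u$. Then $T\le H$ on $B_{3\eps}$, and
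\[
R^\pi_\theta(n)\le c\,(1+\E_\theta L_{n^2}),\qquad
\E_\lambda[L_N-L_t\mid\F_t]\le c\,(R_t(\lambda)+H+1)\quad\text{for }\lambda\in B_\eps.
\]
\end{lemma}

The next lemma shows that the posterior rarely abandons the truth. It is also what controls the weight of MDPs in which travel is slow.

\begin{lemma}\label{lem:post}
Let $Q$ be a Dirichlet prior and $\eps\in(0,1]$. There is a constant $c$ depending on $Q$ and $\eps$ such that, for all non-negative measurable functions $\psi_x$,
\[
\E_\theta\sup_t\frac{\int\prod_x\psi_x(\lambda_x)\,dQ_t(\lambda)}{Q_t(B_\eps)}
\le c\prod_x\Big(\sup_{\lambda\in B_\eps}\psi_x(\lambda_x)+\int\psi_x\,dD_x\Big).
\]
\end{lemma}

These two lemmas are proved in Appendices \ref{app:count} and \ref{app:post}. I also use the bound
\begin{equation}\label{eq:mass}
D_x\{\lambda_x:\lambda_x\ge(1-\delta)p\}\ge\delta^c/c\qquad\text{for all distributions }p\text{ on }Y_x\text{ and }\delta\in(0,1].
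\end{equation}
To see it, write $\lambda_x=(1-\delta)p+\delta q$ and keep only the distributions $q$ with all entries at least $1/(2|Y_x|)$. This region has volume of order $\delta^{|Y_x|-1}$, and the Dirichlet density on it is at least $\delta^c/c$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a small $\eps$, take $L$ from Lemma \ref{lem:count}, and let $W=B_\eps$. With $\delta=\eps/(2n^2)$, the set $\{\lambda\ge(1-\delta)\theta\}$ lies in $W$, and $\ell_{n^2}\ge1/2$ on it. So \eqref{eq:mass} gives \eqref{eq:dom} with a constant $\kappa$.

Given $\F_t$, the law of the parameter under $\PP_W$ is $Q_t(\cdot\mid W)$. Lemma \ref{lem:count} and Theorem \ref{thm:local} therefore give
\begin{equation}\label{eq:master}
\Gamma_t\le c\,\frac{M\,Q_t(B_{3\eps})+\int C\,dQ_t}{Q_t(W)}\,.
\end{equation}

It remains to bound the cost of the test. Let $\rho_x(\lambda)=\min\{\lambda_x(y):\theta_x(y)>0\}$. Any two states are joined by a path that uses at most $S-1$ distinct pairs and only outcomes possible under $\theta$. Random actions follow this path with probability at least $|X|^{-S}$ times the product of the $\rho_x$ along it. Making a new attempt every $S$ rounds shows that
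\begin{equation}\label{eq:travel}
T(\lambda)\le c\max_{I\subseteq X,\ |I|\le S-1}\ \prod_{x\in I}\rho_x(\lambda)^{-1}.
\end{equation}

Put $\beta=\min\{1,\alpha-1/\log n\}$, which is positive for large $n$. We have $\min\{n,T\}\le n^{1-\beta}T^\beta$, and the non-degenerate marginals of $D_x$ are Beta distributions with first parameter at least $\alpha$. Consequently
\begin{equation}\label{eq:moment}
C\le c\,n^{1-\beta}\log(n)\sum_{|I|\le S-1}\ \prod_{x\in I}\rho_x^{-\beta},
\qquad
\int\rho_x^{-\beta}\,dD_x\le\frac{c}{\alpha-\beta}\,.
\end{equation}
For small $\eps$ each $\rho_x^{-\beta}$ is bounded on $B_\eps$. Apply Lemma \ref{lem:post} to the constant function and to each product in \eqref{eq:moment}. Then \eqref{eq:master} gives
\[
\E_\theta\Gamma\le c\big(M+n^{1-\beta}\log(n)\,(1+(\alpha-\beta)^{-1})^{S-1}\big)\le c\,(M+\omega_n\log n).
\]
By Lemmas \ref{lem:transfer} and \ref{lem:count}, $R^\pi_\theta(n)\le c\log(n)(M+\omega_n\log n)$. Now substitute the two values of $M$.
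\end{proof}

\paragraph{Worst-case regret}
The constant in Theorem \ref{thm:main} depends on the gaps of $\theta$. The next two theorems contain bounds that do not.

\begin{theorem}\label{thm:interior}
Let $Q$ be a Dirichlet prior of order $\alpha>0$ and let $b\in(0,1]$. There is a constant $c$ such that, for all $n\ge3$ and all communicating $\theta$ with every entry at least $b$,
\[
R^\pi_\theta(n)\le c\,(\sqrt n+n^{1-\alpha})\log^cn\,.
\]
\end{theorem}

\begin{theorem}\label{thm:convex}
Let $\Theta\subseteq\cP$ be a compact convex set of communicating MDPs with dimension $d$. Suppose the density of $Q$ with respect to volume on $\Theta$ is bounded above and away from zero. Let $n\ge3$.
\begin{enumerate}
\item For each $\theta\in\Theta$ there is a constant $c$ with $R^\pi_\theta(n)\le c\sqrt n\log^cn$. If $\theta$ is regular, then $R^\pi_\theta(n)\le c\log^cn$.
\item If $d\ge2$, then $R^\pi_\theta(n)\le c\,n^{d/(d+1)}\log^cn$, where $c$ depends neither on $\theta\in\Theta$ nor on the reward function.
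\end{enumerate}
\end{theorem}

Convex classes include those with tied transition probabilities and mixtures of known MDPs. Both proofs use the maximum likelihood ratio
\[
\Lambda=\max_{t\le n^2}\ \sup_{\lambda\in\cP}\ell_t(\lambda)\ge1,
\]
for which Appendix \ref{app:max} proves the following.

\begin{lemma}\label{lem:max}
$\E_\theta\min\{\Lambda,n\}\le c\log^cn$, where $c$ depends only on the sizes of $X$ and the $Y_x$.
\end{lemma}

The worst-case bounds also need a different loss. Suppose that $T\le H$ on $B_{3\eps}$, that $W\subseteq B_\eps$, and that $g(\lambda)\ge\gamma$ on $W$. Let $L_t=\sum_{u\le t\wedge N}(\gamma-r_u)$. Since $\E(N-n^2)_+\le1$,
\begin{equation}\label{eq:short}
R^\pi_\theta(n)\le n\,(g(\theta)-\gamma)+\E_\theta L_{n^2}+1\,.
\end{equation}
For $\lambda\in W$, equations \eqref{eq:decomp} and \eqref{eq:gaps} and Doob's $L^2$ inequality give
\[
\E_\lambda\Big[\max_{u\ge t}(L_u-L_t)\,\Big|\,\F_t\Big]\le(R_t(\lambda)+H)+H+2(1+H)\sqrt n\,.
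\]
Because $R_t+H\ge0$ on $B_\eps$, Theorem \ref{thm:local} shows that \eqref{eq:master} holds for this loss too, with $M=cH\sqrt{n\log n}$.

\begin{proof}[Proof of Theorem \ref{thm:interior}]
Take $\eps=b/4$. By \eqref{eq:travel}, $H$ can be chosen independently of $\theta$. Let
\[
W=\{\lambda\in B_\eps:\lambda_xr+\lambda_xh_\theta\ge\theta_xr+\theta_xh_\theta\text{ for all }x\}.
\]
In any $\lambda\in W$, playing only pairs with $\Delta_\theta(x)=0$ earns average reward at least $g(\theta)$. So we may take $\gamma=g(\theta)$.

Each constraint in $W$ concerns one $\lambda_x$ and keeps at least half the volume of any ball centred at $\theta_x$. The prior density is bounded below on $B_\eps$. Thus $W\cap B_{\eps/n^2}$ has mass at least $n^{-c}$, and $\ell_{n^2}\ge1/2$ there, which proves \eqref{eq:dom}.

Fix $t\le n^2$ and suppose $\Lambda\le n$. Let $k_x$ be the number of plays of $x$ so far, let $\hat\theta_x$ be the empirical distribution of its outcomes, and put $d_x=|Y_x|-1$. Pinsker's inequality gives
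\begin{equation}\label{eq:pinsker}
k_x\|\hat\theta_x-\theta_x\|_1^2\le2\log n,\qquad
\ell_t(\lambda)\le\Lambda\prod_x\exp\big(-k_x\|\hat\theta_x-\lambda_x\|_1^2/2\big).
\end{equation}

First I bound the mass of $W$ from below. Suppose $\|\lambda_x-\theta_x\|_1\le\eps/\sqrt{(k_x+1)\log n}$ for all $x$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and $\sum_y(\lambda_x(y)-\theta_x(y))=0$,
\[
\log\ell_t(\lambda)\ge-c\sum_xk_x\big(\|\hat\theta_x-\theta_x\|_1\|\lambda_x-\theta_x\|_1+\|\lambda_x-\theta_x\|_1^2\big)\ge-c\,.
\]
Therefore
\begin{equation}\label{eq:below}
\int_W\ell_t\,dQ\ge\frac1{c\log^cn}\prod_x(k_x+1)^{-d_x/2}.
\end{equation}

For the other direction, I claim that
\[
\int\rho_x^{-\beta}\exp\big(-k_x\|\hat\theta_x-\lambda_x\|_1^2/2\big)\,dD_x\le c\log^c(n)\,(k_x+1)^{-d_x/2}.
\]
If $k_x\le8\eps^{-2}\log n$, this follows from \eqref{eq:moment}. Otherwise $\|\hat\theta_x-\theta_x\|_1\le\eps/2$. Within distance $\eps$ of $\theta_x$ both $\rho_x^{-\beta}$ and the density are bounded, and a Gaussian integral gives $ck_x^{-d_x/2}$. The remaining region contributes at most $c\log(n)\exp(-k_x\eps^2/8)$. This proves the claim.

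Let $\Psi=\prod_x\rho_x^{-\beta}\ge1$. The claim, \eqref{eq:pinsker} and \eqref{eq:below} show that $\int\Psi\,dQ_t\le c\log^c(n)\,\Lambda\,Q_t(W)$. By \eqref{eq:master} and \eqref{eq:moment},
\[
\Gamma\le c\,(\sqrt n+n^{1-\alpha})\log^c(n)\min\{\Lambda,n\}.
\]
This inequality is also true when $\Lambda>n$, since $\Gamma\le n+1$. The result follows from \eqref{eq:short} and Lemmas \ref{lem:transfer} and \ref{lem:max}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
By \eqref{eq:travel} and compactness, $T\le H$ on $\Theta$ for some $H$. Take $W=B_\eps$ with $\eps\in[1/n,1]$. The set $(1-\delta)\theta+\delta\Theta$ with $\delta=\eps/(2n^2)$ verifies \eqref{eq:dom}.

For $z\ge\eps$ put $\eta=\eps/z$. The map $\lambda\mapsto(1-\eta)\theta+\eta\lambda$ sends $B_z$ into $B_\eps$ and multiplies volumes by $\eta^d$. Since $\log\ell_t$ is concave and vanishes at $\theta$,
\[
\ell_t((1-\eta)\theta+\eta\lambda)\ge\ell_t(\lambda)^\eta\ge\ell_t(\lambda)/\Lambda\,.
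\]
A change of variables now gives
\begin{equation}\label{eq:double}
Q_t(B_z)\le c\,\Lambda\,(z/\eps)^d\,Q_t(B_\eps)\qquad\text{for all }t\le n^2.
\end{equation}

For the first part, fix a small $\eps$ and use the loss in Lemma \ref{lem:count}. Since $B_2=\Theta$, equations \eqref{eq:master} and \eqref{eq:double} give $\Gamma\le c(M+\log n)\min\{\Lambda,n\}$. Apply Lemmas \ref{lem:transfer} and \ref{lem:max}.

For the second part, inserting $h_\lambda$ into the inequalities \eqref{eq:lp} for $\theta$ shows that
\begin{equation}\label{eq:lip}
g(\theta)\le g(\lambda)+(1+H)\|\lambda-\theta\|\,.
\end{equation}
We may therefore use \eqref{eq:short} with $\gamma=g(\theta)-(1+H)\eps$. Summing over the radii $z=2^i\eps\le4$, and using \eqref{eq:double} and $d\ge2$,
\[
\int C\,dQ_t\le c\log(n)\sum_zz^{-2}Q_t(B_z)\le c\,\Lambda\,\eps^{-d}\log^2(n)\,Q_t(B_\eps).
\]
Also $Q_t(B_{3\eps})\le c\Lambda Q_t(B_\eps)$. Hence $\Gamma\le c(\sqrt n+\eps^{-d})\log^2(n)\min\{\Lambda,n\}$, and Lemmas \ref{lem:transfer} and \ref{lem:max} give
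\[
R^\pi_\theta(n)\le c\,n\eps+c\,(\sqrt n+\eps^{-d})\log^cn\,.
\]
None of these constants depends on $\theta$ or on the rewards. Choose $\eps=n^{-1/(d+1)}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\paragraph{Fear of traps}
When $\alpha<1$, a learner entering an unfamiliar state may expect to be stuck there for about $n^{1-\alpha}$ rounds. This makes it give up early, even when the true MDP has no trap.

\begin{theorem}\label{thm:trap}
There is a model with two states and the following property. For every $\alpha\in(0,1)$ there is a Dirichlet prior of order $\alpha$ such that, for every $\zeta\in(0,1-\alpha)$, some regular $\theta$ with positive entries has $R^\pi_\theta(n)\ge n^{1-\alpha-\zeta}$ for all large $n$.
\end{theorem}

\begin{proof}
The learner starts in state $0$. There the action \emph{wait} pays $1/4$ and stays put. The action \emph{go} pays nothing and moves to state $1$ with probability $p$. State $1$ has a single action, which with probability $q$ pays $1$ and returns to state $0$, and otherwise pays nothing and stays put. Under the prior, $p$ and $q$ are independent $\operatorname{Beta}(\alpha,\alpha)$ variables.

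Suppose that after $t\le n/2$ rounds \emph{go} has failed $k$ times and never succeeded. Compare any continuation that begins with \emph{go} against waiting forever. If $p>1/3$, its advantage is at most $n$.

If $p\le1/3$, then $g=1/4$, $h(0)=0$ and $h(1)=3/4$ satisfy \eqref{eq:lp}, with slack $(1-q)/4$ at state $1$. Telescoping as in \eqref{eq:decomp}, the advantage is at most $-(1-q)/4$ times the expected time spent in state $1$. When $q\le1/n$ that time is at least $pn/c$.

The posterior is proportional to $(1-p)^k\,dQ$. Keeping only $q\le1/n$ and $p\le1/(3k+3)$ in the negative term, the unnormalised posterior advantage is at most
\[
n(2/3)^k-n^{1-\alpha}(k+1)^{-2}/c\,.
\]
For large $n$ this is negative at $k=k_n=\lceil(\alpha+\zeta/3)\log(n)/\log(3/2)\rceil$, and so $\pi$ waits.

Choose the true $p>1/3$ so close to $1/3$ that $(1-p)^{k_n}\ge n^{-\alpha-\zeta/2}$ for large $n$. Then choose $q<1$ with $1/p+1/q<4$. Always choosing \emph{go} has gain $(1/p+1/q)^{-1}>1/4$, so $\theta$ is regular and \emph{wait} has a positive gap.

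With probability at least $n^{-\alpha-\zeta/2}/2$, the first $k_n$ outcomes of \emph{go} are failures and $N\ge n/2$. On this event $\pi$ waits at least $n/2-k_n-1$ times. The result follows from \eqref{eq:gaps}.
\end{proof}

So polylogarithmic regret at regular instances requires $\alpha\ge1$ in general, and regret $\tilde O(\sqrt n)$ requires $\alpha\ge1/2$.

\paragraph{Corners}
The exponent in the second part of Theorem \ref{thm:convex} is attained with one state and two actions. Let the first action pay $1-\eta$. Let the second have $d+1\ge3$ outcomes, one paying $1$ and the others nothing, with the uniform prior on the simplex. Its mean $p$ has prior expectation $1/(d+1)$ and exceeds $1-\eta$ with prior probability $\eta^d$. Any continuation that now tries the second action for the first time has advantage at most
\begin{equation}\label{eq:corner}
\frac1{d+1}-(1-\eta)+n\eta^{d+1}
\end{equation}
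over never trying it. For $\eta=(3n)^{-1/(d+1)}$ and large $n$ this is negative. Hence the second action is never played, and the regret at $p=1$ is $n\eta\ge n^{d/(d+1)}/2$.

\paragraph{Smooth classes that are not convex}
Without convexity, \eqref{eq:double} can fail. Data that agree perfectly with $\theta$ may then drive the posterior away from it. \citet{FH26} give related failures of learning, caused by an atom or by strong dependence in the prior. In the next example the prior is uniform and all probabilities are bounded away from zero.

\begin{theorem}\label{thm:curved}
There are a model with one state and two actions, a polynomial embedding of a nine-dimensional box into the interior of $\cP$, and an interior point $\theta$ of the box with the following property. For the uniform prior on the box, every Bayes-optimal strategy has $R^\pi_\theta(n)\ge n/c$ for all $n$.
\end{theorem}

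The class consists of two-armed bandits, so it does admit self-optimising strategies.

\begin{proof}
The parameter is $(u,v)\in[0,1]\times[-1,1]^8$, and $u_0\in[1/2,1)$ will be chosen at the end. Both actions reveal sixteen independent random signs, with means $uv_i/2$ and $u^2v_i/2$. The first action pays $1/2$. The second pays an independent Bernoulli reward with mean $1/2+(u-u_0)^7/4$. It also reveals nine more independent signs, with means $u/2$ and $v_i/2$, which makes the parameterisation an embedding. The true parameter is $\theta=((1+u_0)/2,0)$, for which the second action is strictly better.

I first define a reference rule that uses only the sixteen common signs. After $j$ rounds, let $\hat a_j$ and $\hat b_j$ be twice their empirical means, which estimate $uv$ and $u^2v$. Write $|\cdot|$ for the maximum norm. With $e_j=c\sqrt{\log(j+1)/j}$, both errors are at most $e_j$ with probability at least $1-j^{-4}$. In round $j+1$ the rule plays the second action if and only if
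\[
j\ge j_0\qquad\text{and}\qquad|\hat b_j|-u_0|\hat a_j|>2e_j\,,
\]
where $j_0\ge1$ will also be chosen at the end.

Let $\delta_j$ be the prior expected regret of the rule in round $j+1$. For $j<j_0$ we have $\delta_j\le(1-u_0)^7$. For $j\ge j_0$ and accurate estimates, the rule can only err if $u>u_0$ and $u|v|(u-u_0)\le4e_j$. Its regret is then at most $(8e_j/|v|)^7$. Since $|v|^{-7}$ is integrable on $[-1,1]^8$,
\[
\delta_j\le c\,e_j^7+j^{-4}\qquad\text{for }j\ge j_0,
\]
with $c$ independent of $u_0$ and $j_0$. Thus $\sum_j(j+1)^2\delta_j$ can be made arbitrarily small by choosing first $j_0$ large and then $u_0$ close to $1$.

In the rest of the proof $\ell_t$ denotes the likelihood ratio of the common signs alone. Their law does not depend on the actions, so we may generate them for all $t$. Define
\[
U_t=\int\ell_t(\lambda)\sum_{j\ge t}\E_\lambda\big[\text{regret of the rule in round }j+1\ \big|\ \text{signs of rounds }1,\dots,t\big]\,dQ(\lambda).
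\]
Then $\E_\theta U_t=\sum_{j\ge t}\delta_j$.

Suppose that $\pi$ plays the second action for the first time in round $t+1$. At that moment the posterior is proportional to $\ell_t\,dQ$. By optimality, the posterior regret of this one round is at most that of following the rule from then on. On the set $\{u\le1/(32(t+1))\}$ we have $\ell_t\ge(1-u/2)^{16t}\ge3/4$, and the second action has gap at least $4^{-8}$. Therefore $U_t\ge c_0/(t+1)$ for an absolute constant $c_0>0$. By Markov's inequality,
\[
\PP_\theta\Big(\exists t:U_t\ge\frac{c_0}{t+1}\Big)\le\frac1{c_0}\sum_{t\ge0}(t+1)\sum_{j\ge t}\delta_j\le\frac1{c_0}\sum_{j\ge0}(j+1)^2\delta_j\,.
\]
Choose $j_0$ and $u_0$ to make this at most $1/2$. The complementary event is independent of $N$, and on it $\pi$ never plays the better action.
\end{proof}

\section{Discussion}

With the uniform prior, exact Bayesian planning explores enough to achieve regret $\tilde O(\sqrt n)$ in every communicating MDP, with no bonus and no forced exploration. The proofs never describe the Bayes-optimal strategy. They use only the fact that, after every history, it does at least as well as testing first and replaying it afterwards. Several questions remain.

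\paragraph{Logarithmic factors}
One logarithm in Theorem \ref{thm:main} is the length of the test, and another comes from Lemma \ref{lem:transfer}. I have not shown that the regret at regular instances is $O(\log n)$. Nor do I know whether $\sqrt n$ is the right order at a fixed instance that is not regular.

\paragraph{Size of the constants}
The constants must grow rapidly with the size of the model. Taking $\eta=1/2$ and $d\ge3$ in \eqref{eq:corner} shows that the second action is never tried when $n<2^{d-1}$. For those horizons the regret at $p=3/4$ is $n/4$. So with the uniform prior, no bound that is sublinear in $n$ by a polynomial factor can be polynomial in the number of outcomes.

\paragraph{Particular models}
Theorem \ref{thm:trap} shows that $n^{1-\alpha}$ cannot be improved over all the models considered here. A given model may do better. If every state has many actions, for instance, then traps are less likely under the prior.

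\paragraph{Partial observability}
With hidden states the likelihood is no longer log-concave. It would be interesting to know whether the behaviour in Theorem \ref{thm:curved} occurs for the uniform prior on partially observable MDPs of a given size.

\appendix

\section{Proof of Lemma \ref{lem:count}}\label{app:count}

By \eqref{eq:travel}, there is an $H$ such that $T\le H$ near $\theta$.

The linear program dual to \eqref{eq:lp} maximises $\sum_x\nu(x)\theta_xr$ over stationary distributions $\nu$ on $X$. These are the distributions with $\sum_x\nu(x)(\theta_xf-f(s(x)))=0$ for all functions $f$ on states. Every solvable linear program has a strictly complementary pair of optimal solutions \citep{GT56}. So there are an optimal $\nu$ and a potential $h^\circ$ of $\theta$ whose gaps $\Delta^\circ$ vanish exactly on $X^*=\{x:\nu(x)>0\}$.

Under $\PP_\theta$ the count is never frozen. Summing \eqref{eq:decomp} with $h^\circ$ in place of $h_\theta$, and using $\E(N-n^2)_+\le1$, proves the first inequality.

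For the second, assume $X^*\ne X$, since otherwise $L=0$. Let $\delta=\min_{x\notin X^*}\Delta^\circ(x)>0$. Applying \eqref{eq:lip} in both directions shows that $g$ is continuous at $\theta$. Hence every limit point of $h_\lambda$ as $\lambda\to\theta$ is a potential of $\theta$. By compactness, the distance from $h_\lambda$ to the set of these potentials tends to zero uniformly over $B_\eps$ as $\eps\to0$.

Fix $\lambda\in B_\eps$. Let $h$ be a potential of $\theta$ nearest to $h_\lambda$, let $\Delta^h$ be its gaps, and put $\phi=h-h^\circ$. Then $|\phi|\le H$ and
\begin{equation}\label{eq:phi}
\Delta^\circ(x)=\Delta^h(x)+\theta_x\phi-\phi(s(x))\,.
\end{equation}
Stationarity and optimality of $\nu$ give $\sum_x\nu(x)\Delta^h(x)=0$. So $\Delta^h$ vanishes on $X^*$, and $\theta_x\phi=\phi(s(x))$ there. Using stationarity once more,
\[
\sum_{x,y}\nu(x)\theta_x(y)\big(\phi(s(x,y))-\phi(s(x))\big)^2=\sum_x\nu(x)\big(\theta_x(\phi^2)-\phi^2(s(x))\big)=0\,.
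\]
Thus $\phi$ does not change along any transition from a pair in $X^*$ that is possible under $\theta$.

Let $e(x)=\lambda_x\{y:\theta_x(y)=0\}$. I claim that if $\eps$ is small enough, then for all $x$,
\[
\frac\delta2\,\mathbf 1\{x\notin X^*\}\le\Delta_\lambda(x)+\lambda_x\phi-\phi(s(x))+2He(x)\,.
\]
For $x\in X^*$ this follows from the previous paragraph and $\Delta_\lambda\ge0$. For $x\notin X^*$ it follows from \eqref{eq:phi}, because $\Delta_\lambda(x)-\Delta^h(x)$ and $\lambda_x\phi-\theta_x\phi$ tend to zero uniformly with $\eps$.

If the count is frozen by round $t$, there is nothing to prove. Otherwise, sum the claim from round $t+1$ up to and including round $N$ or the first round with an outcome impossible under $\theta$, whichever comes first. Take conditional expectations under $\PP_\lambda$. The gaps contribute at most $R_t(\lambda)+H$ by \eqref{eq:gaps}. The terms in $\phi$ telescope to at most $2H$. The expected sum of the $e(x_u)$ is the probability of an impossible outcome, which is at most $1$. Hence
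\[
\E_\lambda[L_N-L_t\mid\F_t]\le\frac2\delta\,(R_t(\lambda)+5H),
\]
as required. \qed

\section{Proof of Lemma \ref{lem:post}}\label{app:post}

Let the outcomes of each pair be read from an infinite i.i.d.\ sequence, with different pairs using independent sequences. Fix $x$. Let $\hat\theta$ be the empirical distribution of its first $k$ outcomes, and put $Z=k\KL(\hat\theta,\theta_x)$. The likelihood ratio of these outcomes is
\[
f_k(q)=\exp\big(Z-k\KL(\hat\theta,q)\big).
\]
Let $B$ be the set of distributions within distance $\eps$ of $\theta_x$, and define
\[
G_x(k)=\frac{\sup_{q\notin B}f_k(q)}{\int_Bf_k\,dD_x}\,,\qquad G_x=\sup_{k\ge0}G_x(k),
\]
with an empty supremum equal to zero. The prior is comparable to $D$, and both $\ell_t$ and $B_\eps$ factorise over pairs. Splitting each integral into $B$ and its complement shows that the ratio in the lemma is at most
\[
c\prod_x\Big(\sup_{\lambda\in B_\eps}\psi_x(\lambda_x)+G_x\int\psi_x\,dD_x\Big)
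\]
for all $t$. The $G_x$ are independent, so it suffices to prove that $\sum_k\E_\theta G_x(k)\le c$.

The term $k=0$ is bounded by \eqref{eq:mass}. For $k\ge1$ put
\[
\eta=\eps/4,\qquad p=(1-\eta)\theta_x+\eta\hat\theta,\qquad\delta=\eps/(4k).
\]
Concavity of $\log f_k$ gives $f_k(p)\ge e^{\eta Z}$. The set $\{q\ge(1-\delta)p\}$ lies in $B$, and $f_k\ge e^{\eta Z}/2$ on it. By \eqref{eq:mass},
\[
G_x(k)\le c\,k^c\exp\Big((1-\eta)Z-k\inf_{q\notin B}\KL(\hat\theta,q)\Big).
\]
There are at most $(k+1)^{|Y_x|}$ possible values of $\hat\theta$, and each has probability at most $e^{-Z}$. Therefore
\[
\E_\theta G_x(k)\le c\,k^c\sup_{\hat\theta,\ q\notin B}\exp\big(-k\eta\KL(\hat\theta,\theta_x)-k\KL(\hat\theta,q)\big)\le c\,k^c\exp(-k\eta\eps^2/8).
\]
The last step is Pinsker's inequality, since $\hat\theta$ is at distance at least $\eps/2$ from either $\theta_x$ or $q$. This bound is summable. \qed

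\section{Proof of Lemma \ref{lem:max}}\label{app:max}

Keep the notation of Appendix \ref{app:post}. Let $m=\max_x|Y_x|$ and $z=(2m+4)\log(n+1)$. Let $E$ be the event that $Z\le z$ for all pairs and all $k\le n^2$. Counting empirical distributions as above gives $\PP_\theta(E^c)\le|X|/n$.

For each $\delta=2^{-i}$ with $0\le i\le\lceil\log_2n\rceil$, consider the non-zero vectors $b$ whose entries are non-negative multiples of $\delta$ and which satisfy $\|b-\sqrt{\theta_x}\|_\infty\le(2\sqrt z+1)\delta$. Let $\mathcal G_x$ be the set of all the distributions $(b_y^2/\|b\|_2^2)_y$ obtained in this way. Then $|\mathcal G_x|\le c\log^cn$.

Suppose $E$ holds and $1\le k\le n^2$. Choose $\delta\in(1/(2\sqrt k),1/\sqrt k]$ from the list above. Put $a=\sqrt{\hat\theta}$, and let $b$ be $a$ with its entries rounded up to multiples of $\delta$. Since
\[
\|a-\sqrt{\theta_x}\|_2^2\le\KL(\hat\theta,\theta_x)\le4z\delta^2,
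\]
the distribution $q$ defined by $b$ belongs to $\mathcal G_x$. Applying $\log w\le w-1$ twice,
\[
\KL(\hat\theta,q)\le\sum_{y:a_y>0}\Big(2a_y^2\log\frac{a_y}{b_y}+b_y^2-a_y^2\Big)\le\sum_{y:a_y>0}(b_y-a_y)^2\,\frac{b_y+2a_y}{b_y}\le\frac{3m}k\,.
\]
So $f_k(q)\ge e^{-3m}\sup f_k$, which is also trivially true when $k=0$. Multiplying over pairs shows that on $E$, for all $t\le n^2$,
\[
\sup_{\lambda\in\cP}\ell_t(\lambda)\le e^{3m|X|}\sum_{\lambda\in\prod_x\mathcal G_x}\ell_t(\lambda)\,.
\]
Under $\PP_\theta$ the right-hand side is a non-negative supermartingale with initial value at most $c\log^cn$. Ville's inequality gives $\PP_\theta(E,\ \Lambda\ge w)\le c\log^c(n)/w$. Integrating over $w\in[1,n]$ and adding $1+n\PP_\theta(E^c)$ finishes the proof. \qed

\section{Regular Instances}\label{app:regular}

Assume that the model has a communicating parameter, so that every interior point of $\cP$ is communicating. On the interior, each deterministic stationary policy has a fixed set of recurrent classes. Its gain and bias from each state are therefore continuous rational functions of $\lambda$.

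Discard the zeros of those differences between gains that are not identically zero. This removes a Lebesgue null set. Near any remaining $\theta$ the ordering of the gains is constant, so a policy that is gain-optimal from every state at $\theta$ stays so nearby. Its regret is at most the span of its bias, which is locally bounded. Hence almost every $\theta$ is regular.

Now let $\theta$ be any communicating parameter, possibly on the boundary. Suppose that each state has exactly one pair with $\Delta_\theta(x)=0$, and that the policy playing these pairs has a single recurrent class. The linear equations for the gain and normalised bias of this policy are non-singular at $\theta$, so their solution is continuous there. The strict inequalities in \eqref{eq:lp} for the other pairs persist in a neighbourhood. The policy therefore remains optimal with bounded bias, and $\theta$ is regular.

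\section{Further Notes on Earlier Work}

The following results, in order of appearance, are also related to the statements or the proofs.
\begin{itemize}
\item \citet{Rot74} shows that a Bayes-optimal learner with a fixed discount factor can settle on the wrong arm. This is why the horizon must grow.
\item \citet{DF90} prove uniform concentration of multinomial posteriors. \citet{FL93} bound the posterior mass near the truth, and compare an optimal learner with one that experiments and then commits.
\item \citet{KN09} show that Bayesian exploration with a fixed planning horizon need not meet PAC guarantees.
\item \citet{AG13} analyse Thompson sampling through the expected reciprocal of a posterior probability. Lemma \ref{lem:post} is a bound of the same kind.
\item \citet{ORV13} bound the Bayesian regret of posterior sampling in episodic MDPs, and note that such bounds apply conditionally on sets of positive prior mass.
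\item \citet{AJ17} obtain worst-case bounds for a modified form of posterior sampling in communicating MDPs. The set $W$ in the proof of Theorem \ref{thm:interior} uses their notion of optimism in the direction of the true bias.
\item \citet{Kom22} shows that Bayes-optimal best arm identification can behave badly at a fixed parameter.
\item \citet{FH26} pass from posterior regret to regret at the true parameter by comparing likelihoods over short epochs. Lemma \ref{lem:transfer} plays that role here.
\end{itemize}

\end{document}
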